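# Minimax Personalized Federated Learning beyond Convexity: A Universal Alternative between Pooled and Local Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zheng, Long and Su (2023) showed that for smooth, strongly convex losses, either one shared model or purely local training is minimax rate optimal in personalized federated learning. They left the non-convex case open. We show that this alternative does not depend on the shape of the loss. Let $\varepsilon(t)$ be the minimax excess risk of one client with $t$ samples, over a class of distributions closed under mixing. Let $\Gamma$ bound the average excess risk of the best shared model. For $m\le e^n$ clients with $n$ samples each, the minimax average excess risk is of order
$$\min\{\varepsilon(n),\ \Gamma+\varepsilon(mn)\}.$$
The constants depend only on the doubling constant of $\varepsilon$, and they are absolute for every distribution-free classification problem. The theorem applies even where $\varepsilon$ is unknown, and one algorithm attains the rate for all $\Gamma$. We also prove a version with a sharp constant: a federation with heterogeneity $\varepsilon(s)$ is worth at most $s$ extra local samples. If one-way permutations exist, the alternative fails for polynomial-time algorithms.

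**Keywords:** Federated Learning, Personalization, Non-convex Losses, Minimax Rates, Localization

## 1 Introduction

Hospitals, banks and mobile devices hold data that resemble, but differ from, the data of their peers. Federated learning (McMahan et al., 2017) lets such clients train together. Suppose that there are $m$ clients, that client $i$ holds $n$ independent samples from a distribution $P_i$, and that $N=mn$. Given a loss $\ell$ and a model class $\mathcal W$, the excess risk of a model $w$ under a distribution $P$ is
$$\mathcal E(w,P)=\mathbb E_{Z\sim P}\,\ell(w,Z)-V(P),\qquad V(P)=\min_{w'\in\mathcal W}\mathbb E_{Z\sim P}\,\ell(w',Z).$$

Two baselines are always available. *Pooled training*, the goal of FedAvg, fits one model to the combined data. *Local training* lets each client work alone. Kairouz et al. (2019, Section 3.3.4) asked when one is better than the other, and whether a personalized method can match both.

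Chen et al. (2023) gave a strong answer for smooth, strongly convex losses. If the optimal models lie within distance $R$ of their mean, the minimax rate is $\min\{1/n,\,R^2+1/N\}$. So no method improves on the better baseline by more than a constant factor.

Their argument relies on convexity in two ways. A distance between optimal parameters means little for a model class with many minimizers. Also, the lower bound comes from an explicit family of logistic regressions. For many non-convex problems no tight construction is known even for one client.

We avoid both obstacles. We measure heterogeneity in units of loss, by the excess risk of the best shared model:
$$G(\mathbf P)=\min_{w\in\mathcal W}\frac1m\sum_{i=1}^m\mathcal E(w,P_i),\qquad \mathbf P=(P_1,\dots,P_m).\tag{1}$$
We then replace the construction by a reduction. A personalized method that beat both baselines by a large factor would give a single client a learner better than the minimax one.

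### 1.1 Main Contributions

1. We prove the alternative for arbitrary bounded losses (Theorem 9). The lower bound holds for each learning problem separately, with no convexity, smoothness, Bernstein or entropy condition. It persists when every reweighting of the clients is required to have small heterogeneity.

2. We find the sharp constant for guarantees that are concave in the heterogeneity (Theorem 4). Such a guarantee is at least $\varepsilon(n+s)$ at heterogeneity $\varepsilon(s)$. Shrinkage toward the pooled mean attains this bound asymptotically in mean estimation.

3. We show that the heterogeneity need not be known (Theorem 12). For a known hierarchy of client groups, pooling at a single level is optimal (Corollary 11).

4. We identify limits of the phenomenon. It extends to individual risks under a transfer condition, and not in general (Corollary 10). It fails for polynomial-time algorithms if one-way permutations exist (Proposition 14).

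5. The main tool is a localization theorem (Theorem 5). Up to constants, the minimax risk of a problem is already attained on a set of distributions that share a model of comparable accuracy.

### 1.2 Related Work

The closest work is Chen et al. (2023). Its open problems include non-convex losses, adaptation to unknown heterogeneity, and richer proximity patterns. Later results sharpen the theory for heterogeneity in parameter distance. Yu et al. (2025) proved that the proximal objective attains the minimax rate. Duan and Wang (2023) obtained adaptivity and robustness to outlying tasks, and Tian et al. (2026) studied adversarial contamination. Cheng et al. (2023) computed exact asymptotic risks in linear regression.

The quantity (1) appears in the optimization analysis of Li et al. (2020). Even et al. (2022) used related pairwise loss gaps and proved lower bounds from specially chosen convex instances. Mansour et al. (2020) gave upper bounds for general hypothesis classes. We know of no earlier matching lower bound that holds for an arbitrary given loss.

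Stronger notions of similarity can allow gains over both baselines. Examples are parameter distance for Lipschitz losses (Denevi et al., 2019) and Hölder distance in regression (Li and Zhang, 2026). The impossibility results of Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) concern adaptation for a single target, whereas Theorem 12 concerns the average over clients.

Our proofs use several known ideas. Bayes excess risk as a Jensen gap goes back to DeGroot (1962); see also Xu and Raginsky (2022). The modulus in Section 3.2 is related to that of Donoho and Liu (1991) and to the decision-estimation coefficient (Foster et al., 2022, 2023). Bounding risk by information and then applying the chain rule follows Yang and Barron (1999) and Russo and Van Roy (2016). We need constant-factor bounds in expectation for general losses, and we prove these directly.

### 1.3 Paper Organization

Section 2 fixes the setting. Section 3 states the results and gives the short proofs. Section 4 lists limitations and open questions. The remaining proofs are in the appendices.

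## 2 Problem Setup

*Notation.* We write $\wedge$ and $\vee$ for minimum and maximum, and $\delta_P$ for a point mass. TV and KL denote total variation distance and Kullback–Leibler divergence. Entropy $H$ and mutual information are in nats. The mixture of a federation is $\bar P=\frac1m\sum_iP_i$. Algorithms may be randomized, and they output elements of $\mathcal W$.

*Evaluation Metrics.* We use the two criteria of Chen et al. (2023).

**Definition 1 (Individualized and average excess risk).** For an algorithm with outputs $\hat w_1,\dots,\hat w_m$, let $\mathrm{IER}_i=\mathcal E(\hat w_i,P_i)$ and $\mathrm{AER}=\frac1m\sum_i\mathrm{IER}_i$.

All client distributions belong to a class $\mathcal P$. The single-client minimax risk is the nonincreasing function
$$\varepsilon(t)=\inf_{\hat w}\sup_{P\in\mathcal P}\mathbb E_{S\sim P^t}\,\mathcal E(\hat w(S),P),\qquad \varepsilon(\infty)=\inf_t\varepsilon(t).$$

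*Regularity Conditions.* Parts (a) and (b) below are in force throughout. Part (c) is used only where stated, and the constants in $\lesssim$ and $\asymp$ then depend only on $D$.

**Assumption A.**

(a) $\mathcal W$ is a compact metric space. The loss $\ell(w,z)\in[0,1]$ is continuous in $w$ and measurable in $z$.

(b) $\mathcal P$ is closed under finite mixtures and is dominated by a $\sigma$-finite measure.

(c) There is $D\ge1$ such that $\varepsilon(t)\le D\,\varepsilon(2t)$ for all $t\ge1$.

Part (b) holds, for example, for all distributions on a countable space and for all densities on $\mathbb R^d$. Closure under mixing is natural because pooled data come from $\bar P$.

Compactness and domination serve to ensure the classical minimax theorem. For any set $\mathcal C$ of federations and any bounded function $b$ on $\mathcal C$,
$$\min_{\mathcal A}\sup_{\mathbf P\in\mathcal C}\big[\mathbb E\,\mathrm{AER}-b(\mathbf P)\big]=\sup_{\Pi}\min_{\mathcal A}\ \mathbb E_{\mathbf P\sim\Pi}\big[\mathbb E\,\mathrm{AER}-b(\mathbf P)\big],\tag{2}$$
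where $\Pi$ ranges over finitely supported priors on $\mathcal C$. Indeed, algorithms are Markov kernels, these form a weak\* compact convex set, and each risk is affine and continuous on that set. The theorem of Fan (1953) therefore applies.

Part (c) holds for every rate of polynomial order, and it is often automatic. Call $P_0\in\mathcal P$ *null* if all models have the same risk under $P_0$.

**Lemma 2 (Null distributions imply doubling).** *If $\mathcal P$ contains a null distribution, then Assumption A(c) holds with $D=4$.*

*Proof.* Given $t$ samples from $P$, toss $2t$ fair coins conditioned on at most $t$ heads. Use one of the samples for each head and a draw from $P_0$ for each tail. Run the minimax learner for $2t$ samples on the result. Without the conditioning, its input would be i.i.d. from $P'=(P+P_0)/2$, and $\mathcal E(w,P)=2\mathcal E(w,P')$. The conditioning event has probability at least $1/2$. So the expected excess risk under $P$ is at most $4\varepsilon(2t)$. ∎

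For classification with 0–1 loss and finitely many labels, uniformly random labels are null. For bias-free ReLU networks, the zero input is null. In stochastic optimization over a class of functions containing a constant, the point mass on that constant is null.

*Heterogeneity Conditions.* A *prior* is a finitely supported distribution $\pi$ on $\mathcal P$. Let $P_\pi=\mathbb E_{P\sim\pi}P$ be its mixture, and let
$$J(\pi)=\min_w\mathbb E_{P\sim\pi}\,\mathcal E(w,P)=V(P_\pi)-\mathbb E_{P\sim\pi}V(P).$$
A set $K\subseteq\mathcal P$ is *$\Gamma$-homogeneous* if $J(\pi)\le\Gamma$ for every prior on $K$. This holds in particular if one model has excess risk at most $\Gamma$ on all of $K$. We study two classes of federations:
$$\mathcal C_1(\Gamma)=\{\mathbf P:G(\mathbf P)\le\Gamma\},\qquad \mathcal C_2(\Gamma)=\{\mathbf P:\{P_1,\dots,P_m\}\text{ is }\Gamma\text{-homogeneous}\}.$$
They satisfy $\mathcal C_2(\Gamma)\subseteq\mathcal C_1(\Gamma)$, and they correspond to the average and uniform conditions of Chen et al. (2023).

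To compare the scales, suppose that $\mathcal W$ is convex and that the population risks are $\beta$-smooth and $\mu$-strongly convex, with interior minimizers. If $R^2$ is the mean squared distance of these minimizers from their average, then
$$\tfrac\mu2R^2\le G(\mathbf P)\le\tfrac\beta2R^2.\tag{3}$$

## 3 Main Results

### 3.1 Analyses of the Two Baselines

Empirical risk minimization need not be optimal for a general loss, so both baselines use a minimax learner. In local training, each client runs it on its own data. In pooled training, it is run once on a subsample of the combined data, and every client receives the result.

**Theorem 3 (Performance of the baselines).** *Local training has $\mathbb E\,\mathrm{IER}_i\le\varepsilon(n)$ for all $i$. If $m\le e^n$, pooled training returns a model $\hat w$ with $\mathbb E\,\mathcal E(\hat w,\bar P)\le2\varepsilon(\lceil N/16\rceil)$, and hence*
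$$\mathbb E\,\mathrm{AER}\le G(\mathbf P)+2\varepsilon(\lceil N/16\rceil).$$

*Proof.* The first claim is the definition of $\varepsilon$. For the second, draw $k=\lceil N/16\rceil$ independent uniform client indices, conditioned on no index appearing more than $n$ times. For each index, take an unused sample of that client. With unlimited local data and no conditioning, these samples would be i.i.d. from $\bar P$.

If $k=1$, the conditioning is vacuous. Otherwise $k\le N/8$, and the excluded event has probability at most
$$m\binom{k}{n+1}m^{-(n+1)}\le m(e/8)^{n+1}\le\tfrac12.$$
So conditioning at most doubles the expected excess risk. Finally, a shared model $w$ has $\mathrm{AER}=G(\mathbf P)+\mathcal E(w,\bar P)$. ∎

### 3.2 Lower Bounds

Suppose that $P\sim\pi$ and that we observe $X$. The Bayes excess risk is
$$J(P\mid X):=\mathbb E\,J\big(\mathrm{law}(P\mid X)\big).$$
It can only decrease when more is observed. Let $r_\pi(t)$ be its value when $X$ consists of $t$ samples from $P$. By (2) with $m=1$, we have $\varepsilon(t)=\sup_\pi r_\pi(t)$.

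If the client distributions are drawn independently from $\pi$, the other clients' data are independent of $P_i$ and its sample. Every algorithm then satisfies
$$\mathbb E\,\mathrm{IER}_i\ge r_\pi(n)\quad\text{for all }i.\tag{4}$$

#### 3.2.1 Warm Up: A Federation Is Worth at Most $s$ Samples

**Theorem 4 (Sharp bound for concave guarantees).** *Let $f$ be concave and nondecreasing. Suppose that some algorithm has $\mathbb E\,\mathrm{AER}\le f(G(\mathbf P))$ for every $\mathbf P\in\mathcal P^m$. Then*
$$f(\varepsilon(s))\ge\varepsilon(n+s)\qquad\text{for all }s\ge1.$$
*If $t\varepsilon(t)$ is positive and nondecreasing, then at $\Gamma=\varepsilon(s)$,*
$$f(\Gamma)\ge\frac{\Gamma\,\varepsilon(n)}{\Gamma+\varepsilon(n)}\ge\frac12\big(\Gamma\wedge\varepsilon(n)\big).$$

*Proof.* Draw the clients independently from a prior $\rho$. Substituting a model optimal for $P_\rho$ into (1) gives $\mathbb E\,G(\mathbf P)\le J(\rho)$. By (4) and Jensen's inequality, $r_\rho(n)\le f(J(\rho))$.

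Now let $\rho$ be the posterior of a prior $\pi$ after $s$ samples, and take expectations. This gives $r_\pi(n+s)\le f(r_\pi(s))\le f(\varepsilon(s))$. The supremum over $\pi$ proves the first claim.

If $t\varepsilon(t)$ is nondecreasing, then $1/\varepsilon(n+s)\le1/\varepsilon(n)+1/\varepsilon(s)$. This proves the second claim. ∎

Both bounds are asymptotically sharp. Take $\ell(w,z)=(w-z)^2$ with $w\in[0,1]$ and $z\in\{0,1\}$. Then $\varepsilon(t)=1/(4(1+\sqrt t)^2)$ (Hodges and Lehmann, 1950). Let $\bar z_i$ and $\bar z$ be the local and pooled means, and set $\hat w_i=\bar z+\alpha(\bar z_i-\bar z)$. Expanding the square gives
$$\mathbb E\,\mathrm{AER}\le\frac1{4N}+\frac{\alpha^2}{4n}+(1-\alpha)^2G(\mathbf P).$$
For $\alpha=n/(n+s)$ and $G(\mathbf P)=\varepsilon(s)$, the right side is at most $\frac1{4N}+\frac1{4(n+s)}$. This equals $(1+o(1))\,\varepsilon(n+s)$ when $1\ll n+s\ll N$. The case $s=n$ shows that the factor $1/2$ cannot be improved.

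#### 3.2.2 Localization of the Minimax Risk

Theorem 4 is not a minimax bound over $\mathcal C_1(\Gamma)$ or $\mathcal C_2(\Gamma)$. Its federations have small heterogeneity only on average, and their risk could come entirely from rare draws that violate the constraint. We therefore study
$$\Phi_n(\Gamma)=\sup\{r_\pi(n):\ \text{the support of }\pi\text{ is }\Gamma\text{-homogeneous}\}.$$
Clearly $\Phi_n(\Gamma)\le\Gamma\wedge\varepsilon(n)$. The next theorem is a converse.

**Theorem 5 (Localization).** *Let $\Gamma>0$, $n\ge1$ and $a=\Phi_n(\Gamma)$. Either $a\ge\Gamma/6$, or*
$$\varepsilon(ks+13n)\le13a+2^{1-k}\varepsilon(s)\tag{5}$$
*for all integers $k,s\ge1$ with $\varepsilon(s)\le\Gamma/2$. Under Assumption A(c), it follows that*
$$\Phi_n(\Gamma)\vee\varepsilon(\infty)\ \gtrsim\ \Gamma\wedge\varepsilon(n).$$

*Proof.* See Appendix A.4. ∎

To obtain (5), a single client trains $k$ models on $s$ samples each. With high probability one of them has excess risk at most $\Gamma$. If told which one, the client could reach risk $a$ with $n$ more samples. Finding it by validation would add a term of order $n^{-1/2}$, which may be much larger than $a$. We show that the advice can be removed at a cost of only $O(a)$.

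The proof uses the modulus
$$\omega_t=\sup\Big\{J(\pi):\ \text{for some }Q\in\mathcal P,\ \mathrm{KL}(P\|Q)\le\tfrac1{8t}\text{ for all }P\in\operatorname{supp}\pi\Big\}.$$
We also write $I(\pi)=\mathbb E_{P\sim\pi}\mathrm{KL}(P\|P_\pi)$, which is the mutual information between $P$ and one sample. The following lemmas are proved in Appendix A.

**Lemma 6 (Small divergence balls are hard).** *For all $t\ge1$ and $\Gamma>0$, we have $\Gamma\wedge\omega_t\le6\Phi_t(\Gamma)$. In particular, $\omega_t\le6\varepsilon(t)$.*

**Lemma 7 (Information controls heterogeneity).** *For every prior $\pi$ and every $t\ge1$,*
$$J(\pi)\le\omega_t\big(1+8t\,I(\pi)\big).$$

**Lemma 8 (Samples replace advice).** *Let $(\mathbf P,X,A)$ be jointly distributed, where the federation $\mathbf P$ and the advice $A$ take finitely many values. Let $S$ consist of $u\ge1$ samples from each client, drawn independently of $(X,A)$ given $\mathbf P$. Then for every $t\ge1$,*
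$$\frac1m\sum_iJ(P_i\mid X,S)\le\frac1m\sum_iJ(P_i\mid X,A)+\omega_t\Big(1+\frac{8t\,H(A)}{mu}\Big).$$

### 3.3 Implications of the Main Results

**Theorem 9 (The universal alternative).** *Let Assumption A hold, and let $m\le e^n$. For every $\Gamma\ge0$ and $j\in\{1,2\}$,*
$$\inf_{\mathcal A}\sup_{\mathbf P\in\mathcal C_j(\Gamma)}\mathbb E\,\mathrm{AER}\ \asymp\ \varepsilon(n)\wedge\big(\Gamma+\varepsilon(N)\big).\tag{6}$$
*Pooled training attains this rate when $\Gamma\le\varepsilon(n)$, and local training attains it when $\Gamma\ge\varepsilon(n)$. The lower bound holds for all $m$, and also for each $\mathrm{IER}_i$.*

*Proof.* The upper bound follows from Theorem 3, since $\varepsilon(\lceil N/16\rceil)\le D^4\varepsilon(N)$.

Federations of identical clients lie in $\mathcal C_2(\Gamma)$ and give the lower bound $\varepsilon(N)$. Independent draws from a prior with $\Gamma$-homogeneous support also lie in $\mathcal C_2(\Gamma)$, so (4) gives the lower bound $\Phi_n(\Gamma)$. Since $\varepsilon(N)\ge\varepsilon(\infty)$, Theorem 5 yields
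$$\Phi_n(\Gamma)\vee\varepsilon(N)\gtrsim\big(\Gamma\wedge\varepsilon(n)\big)+\varepsilon(N).$$
The right side is at least the rate in (6). ∎

*Examples.* When $\varepsilon(t)\asymp1/t$ and $\mu,\beta$ are of constant order, (3) and (6) give the rate of Chen et al. (2023). For distribution-free classification on a countable domain, Lemma 2 makes the constants absolute, whatever the hypothesis class. (Its closure in the product topology satisfies Assumption A(a).)

The constants are also absolute for bias-free ReLU networks of any depth and width, with weights in any compact set. Here the loss is any bounded continuous function of the output, and $\mathcal P$ consists of all distributions on a countable sample space that includes the zero input. No estimate of $\varepsilon$ is needed.

*Individualized excess risks.* A model that is good for the mixture need not be good for a given client. We say that the problem has the *transfer property* with constant $\kappa$ if
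$$\mathcal E(w,P)\le\kappa\Big(\mathcal E(w,Q)+J\big(\tfrac12\delta_P+\tfrac12\delta_Q\big)\Big)\quad\text{for all }w\in\mathcal W,\ P,Q\in\mathcal P.$$
In the setting of (3), the triangle inequality gives this with $\kappa=8\beta/\mu$.

**Corollary 10 (Individual rates).** *Under the assumptions of Theorem 9 and the transfer property, the minimax value of $\mathbb E\,\mathrm{IER}_i$ over $\mathcal C_2(\Gamma)$ has the order (6), with constants depending on $D$ and $\kappa$. On the other hand, if $\mathcal P$ contains a null distribution, this minimax value equals $\varepsilon(n)$ for every $\Gamma\ge0$.*

*Proof.* See Appendix B.1. ∎

*Hierarchies of clients.* Chen et al. (2023) observed that both baselines can be suboptimal when clients form clusters. For known clusters, and more generally for known trees, it suffices to choose one level at which to pool.

**Corollary 11 (One level suffices).** *Make the assumptions of Theorem 9. Fix nested partitions of the clients into groups of sizes $1=m_0\le\dots\le m_L=m$, and numbers $0=\Gamma_0\le\dots\le\Gamma_L$. Consider the federations in which every group at level $l$ is $\Gamma_l$-homogeneous, for all $l$. Their minimax AER is of order*
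$$\min_{0\le l\le L}\big\{\Gamma_l+\varepsilon(nm_l)\big\},$$
*with constants independent of $L$.*

*Proof.* See Appendix B.2. ∎

*Adaptation to unknown heterogeneity.* For a general bounded loss, comparing the two baselines on held-out data guarantees only an additive error of order $N^{-1/2}$. This can exceed the rate (6). Lemma 8 reduces the cost to the problem's own pooled rate.

**Theorem 12 (Adaptation at the pooled rate).** *Let $\mathcal A_1,\dots,\mathcal A_M$ use $n$ samples per client. There is an algorithm $\mathcal A$ using $2n$ samples per client such that, for every $\mathbf P\in\mathcal P^m$,*
$$\mathbb E\,\mathrm{AER}(\mathcal A)\le\min_j\mathbb E\,\mathrm{AER}(\mathcal A_j)+6(1+8\log M)\,\varepsilon(N).$$
*Suppose further that Assumption A(c) holds, $n\ge2$ and $m\le e^{\lfloor n/2\rfloor}$. Then one algorithm with $n$ samples per client satisfies, for every $\mathbf P$,*
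$$\mathbb E\,\mathrm{AER}\lesssim\varepsilon(n)\wedge\big(G(\mathbf P)+\varepsilon(N)\big).$$

*Proof.* See Appendix B.3. ∎

### 3.4 More Implications: The Roles of Doubling and of Computation

Without Assumption A(c), the alternative still holds in large federations, at the price of a logarithmic factor in the sample size.

**Proposition 13 (The alternative without doubling).** *Let $m\Gamma\ge3$, and let $a$ be the minimax AER over $\mathcal C_1(\Gamma)$. Either $a\ge\Gamma/16$, or $\varepsilon(kn)\le8a+2^{-k}$ for all $k\ge1$.*

*Proof.* See Appendix C.1. ∎

So either personalization fails to beat the bias bound $\Gamma$ of a shared model by a factor of more than 16, or local training reaches risk $9a$ with $n\lceil\log_2(1/a)\rceil$ samples.

Our reductions use posterior distributions and ignore running time. They cannot be made efficient in general.

**Proposition 14 (Failure in polynomial time).** *Assume that one-way permutations exist. There is a sequence of problems, indexed by $k$, that satisfies Assumption A with $D=4$ and has the following properties. For $n=k^4$, $m=k$, $\Gamma=1/k$ and large $k$, the worst-case expected AER over $\mathcal C_1(\Gamma)$ is*

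1. *at least $1/k$ for every algorithm that outputs one shared model;*
2. *at least $1/(2k)$ for every polynomial-time local algorithm;*
3. *at most $5/k^2$ for some polynomial-time personalized algorithm.*

*Proof.* See Appendix C.2. ∎

## 4 Discussion

When heterogeneity is measured in units of loss, the alternative between pooled and local training needs no geometry. A bound on the error of the best shared model therefore cannot, by itself, justify a personalization method in terms of minimax average risk. Larger gains must come from further structure among the clients, from favorable instances, or from computation.

Several limitations remain.

- *Explicit algorithms.* The baselines use minimax learners, and Theorem 12 rests on duality. We do not analyze the FedAvg iteration on non-convex objectives.
- *Very large federations.* The condition $m\le e^n$ is used only to extract an approximately i.i.d. pooled sample. We do not determine what holds beyond it.
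- *Constants.* The factor 2 is sharp for concave guarantees. The constants in Theorem 9 are much larger, and we have not optimized them.
- *Other classes.* Theorem 9 does not cover well-specified families that are not closed under mixing, or learners that may output models outside $\mathcal W$. The proof of Theorem 4 does not need $\mathcal P$ to be closed under mixing.

## Appendix A. Proof of Theorem 5: Localization

We use two decomposition identities. Suppose that $\pi=\sum_bp_b\pi_b$ is a finite mixture of priors, and let $\pi^\circ=\sum_bp_b\delta_{P_{\pi_b}}$. Then
$$J(\pi)=\sum_bp_bJ(\pi_b)+J(\pi^\circ),\qquad I(\pi)=\sum_bp_bI(\pi_b)+I(\pi^\circ).\tag{7}$$
The first follows by adding and subtracting $\sum_bp_bV(P_{\pi_b})$. The second is the chain rule for mutual information.

Every prior on the convex hull of a set $K$ has the form $\pi^\circ$ for some prior $\pi$ on $K$. By (7), the convex hull of a $\Gamma$-homogeneous set is therefore $\Gamma$-homogeneous.

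### A.1 Proof of Lemma 6

Let $a=\Phi_t(\Gamma)$. Fix $Q\in\mathcal P$ and a prior $\pi$ whose atoms $Q_1,\dots,Q_k$ lie in the convex set
$$B=\{P\in\mathcal P:\mathrm{KL}(P\|Q)\le1/(8t)\}.$$
We must show that $J^*:=\Gamma\wedge J(\pi)$ is at most $6a$. Pinsker's inequality gives $\mathrm{TV}(P^t,Q^t)\le1/4$ on $B$. Hence
$$\mathrm{TV}(P^t,P'^t)\le\tfrac12\qquad\text{for all }P,P'\in B.\tag{8}$$

*Step 1: shrinking.* For $\lambda\in[0,1]$, let $Q_j^\lambda=(1-\lambda)Q+\lambda Q_j$. The maximum of $J$ over priors on $\{Q_j^\lambda\}_j$ is continuous in $\lambda$, because $V$ is Lipschitz in total variation. It is $0$ at $\lambda=0$ and at least $J(\pi)$ at $\lambda=1$. Choose $\lambda$ at which it equals $J^*$, and let $q$ be a maximizing prior.

The convex hull $K$ of these points lies in $B$ and is $\Gamma$-homogeneous. So $r_\rho(t)\le a$ for every prior $\rho$ on $K$.

*Step 2: two-point priors.* Let $\rho$ be supported on two points $P,P'\in K$, with arbitrary weights. In the Bayes risk, bound both likelihoods below by their minimum. By (8),
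$$r_\rho(t)\ge J(\rho)\int dP^t\wedge dP'^t\ge J(\rho)/2.$$
Thus $J(\rho)\le2a$.

*Step 3: a self-bounding inequality.* Let $q_S$ be the posterior of $q$ after $t$ samples, and let $\tau=\mathrm{TV}(q,q_S)$. There are priors $c,u,v$ on $\{Q_j^\lambda\}_j$ such that
$$q=(1-\tau)c+\tau u,\qquad q_S=(1-\tau)c+\tau v.$$
By (7), $J(q_S)\ge(1-\tau)J(c)$. By (7), Step 2 and the maximality of $q$,
$$J^*=J(q)\le(1-\tau)J(c)+\tau J(u)+2a\le J(q_S)+\tau J^*+2a.$$
We have $\mathbb E\,J(q_S)=r_q(t)\le a$. Also, by (8),
$$\mathbb E\,\tau=\sum_jq_j\,\mathrm{TV}\Big((Q_j^\lambda)^t,\ \sum_lq_l(Q_l^\lambda)^t\Big)\le\tfrac12.$$
Taking expectations gives $J^*\le3a+J^*/2$, so $J^*\le6a$.

For the last claim of the lemma, take $\Gamma=1$. Since $J\le1$, we have $\omega_t\le1$ and $\Phi_t(1)=\varepsilon(t)$. ∎

### A.2 Proof of Lemma 7

Let $\eta=1/(8t)$, and fix $\lambda>\omega_t/\eta$. The function $J-\lambda I$ is continuous on the simplex of priors on $\operatorname{supp}\pi$, and it vanishes at point masses. Let $M$ be its maximum, attained at $q$. It suffices to show that $M\le\omega_t$, since we may then let $\lambda$ decrease to $\omega_t/\eta$.

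Let $\Delta$ be the simplex of priors on $\operatorname{supp}q$, and let
$$C=\{q'\in\Delta:\mathrm{KL}(P_{q'}\|P_q)\le\eta\}.$$
On $\Delta$, the density $dP_{q'}/dP_q$ is uniformly bounded and linear in $q'$. The divergence is therefore continuous and convex in $q'$. So $C$ is a compact convex set containing $q$, and we can write $q=\sum_bp_bq_b$ as a finite mixture of extreme points of $C$.

If the divergence at $q_b$ is below $\eta$, then $C$ contains a neighborhood of $q_b$ in $\Delta$. In that case $q_b$ is extreme in $\Delta$, so it is a point mass. Let $p$ be the total weight of the $q_b$ that are not point masses, and let $q^\circ=\sum_bp_b\delta_{P_{q_b}}$. Then $I(q^\circ)\ge p\eta$, and $J(q^\circ)\le\omega_t$ by the definition of $\omega_t$. By (7),
$$M\le pM+\omega_t-\lambda\eta\,p.$$
Since $\lambda\eta>\omega_t$, the value $p=1$ is impossible. The same inequality gives $(1-p)M\le(1-p)\omega_t$, so $M\le\omega_t$. ∎

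### A.3 Proof of Lemma 8

List the $mu$ samples of $S$ in a fixed order. Let $Z$ be one of them, belonging to client $i$. Let $Y$ consist of $X$ and the samples listed before $Z$.

Given $Y=y$, decompose the law of $P_i$ according to the value of $A$. Conditionally on $(\mathbf P,Y,A)$, the sample $Z$ has law $P_i$. So the mixture of each component is the law of $Z$ given $Y=y$ and that value of $A$. The prior $\pi^\circ$ in (7) therefore has $I(\pi^\circ)=I(A;Z\mid Y=y)$.

Apply Lemma 7 to $\pi^\circ$ and average over $y$. This gives
$$J(P_i\mid Y)\le J(P_i\mid Y,A)+\omega_t\big(1+8t\,I(A;Z\mid Y)\big).$$
Moreover, $J(P_i\mid X,S)\le J(P_i\mid Y)$ and $J(P_i\mid Y,A)\le J(P_i\mid X,A)$.

Now average over the $mu$ samples. Each client appears $u$ times. By the chain rule, the information terms sum to $I(A;S\mid X)\le H(A)$. ∎

### A.4 Completing the Proof

Suppose that $a<\Gamma/6$. Lemma 6 then gives $\omega_n\le6a$.

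*Proof of (5).* Fix a prior $\pi$ and draw $P\sim\pi$. Split $ks+13n$ samples into $k$ batches of size $s$, a batch $T$ of size $n$, and a batch $S$ of size $12n$. Run the minimax learner independently on the first $k$ batches to obtain $w_1,\dots,w_k$.

Let $A$ be the first $j$ with $\mathcal E(w_j,P)\le\Gamma$, and let $A=k+1$ if there is none. Given $P$, the models are independent, and by Markov's inequality each fails this test with probability at most $1/2$. So $\mathbb E A\le2$. Comparing the law of $A$ with the weights $2^{-j}$ gives $H(A)\le2\log2$. Independence also gives
$$\mathbb E\big[\mathcal E(w_1,P)\,\mathbf 1\{A=k+1\}\big]\le2^{1-k}\varepsilon(s).$$

Given $w_1,\dots,w_k$ and $A=j\le k$, the posterior is supported on $\{P:\mathcal E(w_j,P)\le\Gamma\}$. This set is $\Gamma$-homogeneous. After observing $T$, the conditional Bayes risk is therefore at most $a$. When $A=k+1$, we may output $w_1$. With $X=(w_1,\dots,w_k,T)$, we obtain
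$$J(P\mid X,A)\le a+2^{1-k}\varepsilon(s).$$

Apply Lemma 8 with $m=1$, $t=n$ and $u=12n$. Its additive term is at most $\omega_n(1+\frac43\log2)\le12a$. Since $(X,S)$ is a randomized function of the samples,
$$r_\pi(ks+13n)\le J(P\mid X,S)\le13a+2^{1-k}\varepsilon(s).$$
The supremum over $\pi$ gives (5).

*The bound under doubling.* If $a\ge\Gamma/6$ or $\varepsilon(\infty)\ge\Gamma/2$, there is nothing to prove. Otherwise, let $s$ be the least integer $s\ge n$ with $\varepsilon(s)\le\Gamma/2$. If $s>n$, then $s\le2(s-1)$, so $\varepsilon(s)\ge\varepsilon(s-1)/D>\Gamma/(2D)$. Whether $s>n$ or $s=n$,
$$\varepsilon(s)\ge\frac{\Gamma\wedge\varepsilon(n)}{2D}.$$
Choose $j\ge4$, depending only on $D$, such that $k=2^j-13$ satisfies $2^{1-k}\le D^{-j}/2$. For $D=4$, the value $j=5$ works. Since $ks+13n\le2^js$, inequality (5) gives
$$D^{-j}\varepsilon(s)\le13a+\tfrac12D^{-j}\varepsilon(s).$$
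Hence $a\ge(\Gamma\wedge\varepsilon(n))/(52D^{j+1})$. ∎

## Appendix B. Proofs of the Implications

### B.1 Proof of Corollary 10

The lower bound is part of Theorem 9. For the upper bound, let $\mathbf P\in\mathcal C_2(\Gamma)$. The convex hull of the client distributions is $\Gamma$-homogeneous, so $J(\frac12\delta_{P_i}+\frac12\delta_{\bar P})\le\Gamma$. By the transfer property and Theorem 3, pooled training has
$$\mathbb E\,\mathrm{IER}_i\le\kappa\big(\Gamma+2\varepsilon(\lceil N/16\rceil)\big).$$
Local training gives $\varepsilon(n)$.

Now let $P_0$ be null. Give client $i$ an arbitrary $P\in\mathcal P$, and give every other client $P_0$. This federation lies in $\mathcal C_2(0)$, and the other clients' data do not depend on $P$. So the minimax individual risk is at least $\varepsilon(n)$, which local training attains. ∎

### B.2 Proof of Corollary 11

For the upper bound, apply Theorem 3 within each group of the best level.

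For the lower bound, let $l$ be the largest index with $\Gamma_l\le\varepsilon(nm_l)$. Identical clients give the lower bound $\varepsilon(N)$, which suffices if $l=L$.

If $l<L$, the claimed rate is at most $2(\Gamma_{l+1}\wedge\varepsilon(nm_l))$. Give all clients in each level-$l$ group one common distribution. Draw these distributions independently across groups from a prior with $\Gamma_{l+1}$-homogeneous support. The constraints at every level then hold. Each group has $nm_l$ relevant samples, so the minimax risk is at least $\Phi_{nm_l}(\Gamma_{l+1})\vee\varepsilon(N)$. Theorem 5 completes the proof. ∎

### B.3 Proof of Theorem 12

Let $b(\mathbf P)=\min_j\mathbb E\,\mathrm{AER}(\mathcal A_j)$, and let $A(\mathbf P)$ be a minimizing index. Draw $\mathbf P$ from any finitely supported prior. Let $X$ and $S$ be the first and last $n$ samples of every client.

Running $\mathcal A_A$ on $X$ shows that $\frac1m\sum_iJ(P_i\mid X,A)\le\mathbb E\,b(\mathbf P)$. Apply Lemma 8 with $u=n$ and $t=N$. Since $H(A)\le\log M$ and $\omega_N\le6\varepsilon(N)$, the Bayes AER without advice is at most
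$$\mathbb E\,b(\mathbf P)+6(1+8\log M)\,\varepsilon(N).$$
The first claim follows from (2).

For the second claim, apply the first to the two baselines with $\lfloor n/2\rfloor$ samples per client. Then use Theorem 3 and Assumption A(c). ∎

## Appendix C. Proofs for Section 3.4

### C.1 Proof of Proposition 13

Fix a prior $\pi$ with $J(\pi)>0$, and let $w_\pi$ be optimal for $P_\pi$. The function $g(P)=\mathcal E(w_\pi,P)$ takes values in $[0,1]$, has mean $J(\pi)$ under $\pi$, and vanishes at $P_\pi$. Let $\lambda=1\wedge\frac{\Gamma}{2J(\pi)}$, and draw the clients independently from $\lambda\pi+(1-\lambda)\delta_{P_\pi}$.

Consider the event
$$E_i=\Big\{\sum_{j\ne i}g(P_j)\le m\Gamma-1\Big\}.$$
By Markov's inequality and $m\Gamma\ge3$, it has probability at least $1/4$. It is independent of $P_i$ and of client $i$'s data, and it implies $\mathbf P\in\mathcal C_1(\Gamma)$. A minimax algorithm therefore satisfies
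$$a\ge\frac1m\sum_i\mathbb E[\mathrm{IER}_i\,\mathbf 1_{E_i}]\ge\frac\lambda4\,r_\pi(n).$$

If $a<\Gamma/16$, this gives $r_\pi(n)\le4a+J(\pi)/2$, which is also true when $J(\pi)=0$. Applying it to posteriors after $t$ samples yields $\varepsilon(t+n)\le4a+\varepsilon(t)/2$. Iterating from $\varepsilon(0)\le1$ proves the claim. ∎

### C.2 Proof of Proposition 14

Let $h$ be a one-way permutation of $\{0,1\}^k$, and let $\gamma=1/k$. For a key $x\in\{0,1\}^k$, let $Q_x$ output $(h(x),x)$ with probability $1/(4n)$ and $(h(x),\perp)$ otherwise. Let $\mathcal P$ be the convex hull of the $Q_x$. A model is a pair $(y',x')$ of $k$-bit strings, with loss
$$\ell\big((y',x'),(y,\cdot)\big)=(1-\gamma)\mathbf 1\{y'\ne y\}+\gamma\mathbf 1\{h(x')\ne y\}.$$
The uniform mixture of the $Q_x$ is null, so Assumption A holds with $D=4$.

Write $P(y)$ for the law of the first coordinate, and let $P^*=\max_yP(y)$. Then
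$$\mathcal E\big((y',x'),P\big)=(1-\gamma)\big(P^*-P(y')\big)+\gamma\big(P^*-P(h(x'))\big).$$
If $y_0$ is a mode of $\bar P$, it follows that $G(\mathbf P)=\frac1m\sum_i(P_i^*-P_i(y_0))$.

*Shared models.* Give $m-1$ clients one key and the last client another. Then $G(\mathbf P)=1/k$, so every shared model has AER at least $1/k$.

*Local algorithms.* Give every client $Q_x$, for a uniformly random $x$. With probability at least $3/4$, a given client sees only $h(x)$. It then finds $x$ in polynomial time with probability $o(1)$. Its expected excess risk is at least $(3/4-o(1))\gamma$.

*A personalized algorithm.* The server broadcasts all keys that appear in the data. Client $i$ takes $y'$ to be the empirical mode of its first coordinates. It takes $x'$ to be a broadcast key maximizing the local frequency of $h(x')$, or any string if no key was broadcast.

Let $\hat P_i$ be the local empirical law, and let $\xi_i=\max_y|\hat P_i(y)-P_i(y)|$. Summing variances gives $\mathbb E\,\xi_i\le n^{-1/2}$. Let $F$ be the event that $h^{-1}(y_0)$ is not broadcast. Then
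$$\mathrm{IER}_i\le2\xi_i+\gamma\big(P_i^*-P_i(y_0)+P_i(y_0)\mathbf 1_F\big),\qquad \mathbb P(F)\le e^{-m\bar P(y_0)/4}.$$
Since $ve^{-mv/4}\le2/m$ for all $v\ge0$, we conclude that
$$\mathbb E\,\mathrm{AER}\le2n^{-1/2}+\gamma\,(\Gamma+2/m)=5/k^2.$$ ∎
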